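\documentclass[conference,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Maximal Guesswork Leakage under Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much a differentially private release can shorten a brute-force search. Maximal guesswork leakage is the logarithm of the largest factor by which an observation reduces the expected number of guesses needed to find a randomized function of the data. For an $\eps$-differentially private mechanism on $n$ records, the known bounds allow a factor $e^{n\eps}$, which is tight for individual outputs. We show that, when the number of guesses is averaged over the output, the supremum of this factor over mechanisms, priors and finite record alphabets is
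\[
\Big(\frac{\pi}{4}+o(1)\Big)\frac{e^{n\eps/2}}{\log n}
\]
for fixed $\eps$ as $n\to\infty$. The converse applies a Hilbert-type inequality to hybrid databases. The matching mechanism is explicit and uses a record alphabet of size about $e^{n\eps/2}$. For an oblivious (memoryless) guesser the corresponding factor is $\Theta(e^{n\eps/2}/n)$. We also find the leading term of the worst-case oblivious $\rho$-guesswork leakage for every $\rho>0$.
\end{abstract}

\section{Introduction}
A privacy guarantee is easiest to interpret when it can be converted into a limit on a concrete attack. Differential privacy~\cite{DMNS} bounds the effect of one record on a release. Operational leakage measures~\cite{IWK} ask how much the release helps an adversary to find a secret correlated with the whole database. For an adversary with one guess, the conversion between the two is known exactly. Barthe and K\"opf~\cite{BK} treated binary records. Alvim \emph{et al.}~\cite{Alvim} showed that the largest min-entropy leakage of an $\eps$-differentially private mechanism on $n$ records with $N$ possible values is $n\log\frac{Ne^{\eps}}{N-1+e^{\eps}}$, which tends to $n\eps$ as $N$ grows.

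An adversary who keeps guessing until it succeeds is measured by \emph{guesswork}~\cite{Massey,Arikan}, which was used as a privacy criterion in~\cite{Osia}. Kurri, Managoli and Prabhakaran~\cite{KMP} introduced \emph{maximal guesswork leakage}, together with pointwise and oblivious variants. They showed that the worst-case pointwise leakage equals the local differential privacy parameter of the channel~\cite[Corollary~1]{KMP}. Saeidian \emph{et al.}~\cite{Saeidian} studied the same pointwise quantity for general costs. For $n$ records, these results give the tight pointwise bound $n\eps$. The leakage averaged over outputs was evaluated in~\cite{KMP} for the binary erasure source, and bounded in general by the maximal cost leakage of~\cite{IWK}. Under differential privacy that bound again gives $n\eps$.

In this paper we determine how far the bound $n\eps$ can be improved for the averaged leakage. A short argument halves it. The main work is to find the remaining terms. These come from the fact that a mechanism must also be defined, and private, on the databases lying between those that the adversary wants to tell apart.

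For fixed $\eps>0$ and unrestricted finite record alphabets, we prove the following.
\begin{itemize}
\item The supremum of maximal guesswork leakage is $\frac{n\eps}{2}-\log\log n+\log\frac{\pi}{4}+o(1)$ (Theorem~\ref{thm:main}). This follows from a lower bound on the overlap of the output distributions of any private mechanism (Theorem~\ref{thm:converse}) and a mechanism that meets it (Theorem~\ref{thm:mechanism}).
\item In a private ranking of $N\ge e^{n\eps/2}$ candidates by $n$ voters, the least possible expected position of a uniformly chosen unanimous winner is $(\frac{2}{\pi}+o(1))Ne^{-n\eps/2}\log n$ (Corollary~\ref{cor:rank}). Ranking by counts with geometric noise is worse by a factor of order $n/\log n$.
\item The supremum of oblivious maximal $\rho$-guesswork leakage is $\frac{\rho}{1+\rho}n\eps-O(\log n)$. For $\rho=1$ it is $\frac{n\eps}{2}-\log n+O(1)$ (Theorem~\ref{thm:oblivious}).
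\end{itemize}

The proofs draw on several earlier ideas. Comparing nearby databases through group privacy is the basis of packing lower bounds~\cite{HT}. Our weights in the converse are adapted from the classical proof of Hilbert's inequality~\cite[Ch.~IX]{HLP}. Arcsine-shaped profiles appear as examples for a related autocorrelation problem in~\cite{BS}. We also use the truncated geometric mechanism~\cite{GRS} and its three-term inversion~\cite{GS}.

\section{Preliminaries}
Alphabets are finite and logarithms are natural. We write $[a:b]=\{a,\dots,b\}$ and $t_+=\max\{t,0\}$. Asymptotic notation refers to $n\to\infty$ unless stated otherwise. It may depend on $\eps$ and $\rho$, but it is uniform in the alphabets, the mechanism and the database.

\subsection{Guesswork}
For a non-negative vector $p$ with sorted entries $p_{(1)}\ge p_{(2)}\ge\cdots$, let $\gamma(p)=\sum_i i\,p_{(i)}$. This is the minimum of $\sum_uG(u)p(u)$ over one-to-one maps $G$ into the positive integers. Counting pairs gives the standard identity
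\begin{equation}\label{eq:pairs}
\gamma(p)=\frac12\sum_u p(u)+\frac12\sum_{u,u'}\min\{p(u),p(u')\}.
\end{equation}
The guesswork of $U$ is $\gamma(P_U)$, and its guesswork given $Y$ is $\sum_y\gamma(P_{UY}(\cdot,y))$.

\subsection{Guesswork Leakage Measures}
\begin{definition}[Maximal guesswork leakage~\cite{KMP}]
For a joint distribution $P_{XY}$,
\[
\mathcal{L}^G(X\to Y)=\sup_{U:U-X-Y}\log\frac{\gamma(P_U)}{\sum_y\gamma(P_{UY}(\cdot,y))}.
\]
\end{definition}
An oblivious guesser makes i.i.d.\ guesses and pays $\binom{G+\rho-1}{\rho}$, where $G$ is the time of its first success. For $\rho=1$ this cost is $G$ itself. The optimal expected costs without and with $Y$ are the numerator and denominator below (see~\cite{Salamatian} and~\cite[Lemma~1]{KMP}), so we state the definition in this form.
\begin{definition}[Oblivious maximal $\rho$-guesswork leakage~\cite{KMP}]
For $\rho>0$ and $\alpha=\frac1{1+\rho}$,
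\[
\mathcal{L}^{\mathrm{oblv}}_\rho(X\to Y)=\sup_{U:U-X-Y}\log\frac{\big(\sum_uP_U(u)^\alpha\big)^{1/\alpha}}{\sum_y\big(\sum_uP_{UY}(u,y)^\alpha\big)^{1/\alpha}}.
\]
\end{definition}
For the channel $W=P_{Y|X}$, define the \emph{overlap} of two inputs by $\omega(x,x')=\sum_y\min\{W(y|x),W(y|x')\}$. For a distribution $Q$ on the input alphabet $\mathcal X$, put
\[
\Omega(Q)=\sum_{x,x'}Q(x)Q(x')\omega(x,x'),\qquad
\Psi_\alpha(Q)=\sum_y\Big(\sum_xQ(x)W(y|x)^\alpha\Big)^{1/\alpha}.
\]
We use the following comparison, proved in Appendix~\ref{app:main}. Its oblivious part is a form of~\cite[Theorem~4]{KMP}.
\begin{lemma}\label{lem:reduce}
For every $P_X$,
\[
\mathcal{L}^G(X\to Y)\le-\log\min_Q\Omega(Q),\qquad \mathcal{L}^{\mathrm{oblv}}_\rho(X\to Y)\le-\log\min_Q\Psi_\alpha(Q).
\]
If $P_X$ is uniform on $\mathcal X$ and $Q$ is uniform on a non-empty subset, then the two leakages are at least $-\log\Omega(Q)$ and $-\log\Psi_\alpha(Q)$, respectively.
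\end{lemma}

\subsection{Differential Privacy}
A database is an element of $\mathcal X=[1:N]^n$. Two databases are \emph{neighbors} if they differ in one coordinate.
\begin{definition}[Differential privacy~\cite{DMNS}]
A channel $W$ on $[1:N]^n$ is $\eps$-differentially private ($\eps$-DP) if $W(y|x)\le e^{\eps}W(y|x')$ for all outputs $y$ and all neighbors $x,x'$.
\end{definition}
Let $h_i$ be the number of records of $x$ equal to $i$, and call $\mathbf i=(i,\dots,i)$ a \emph{unanimous} database. Throughout,
\[
z=e^{-\eps/2},\qquad \kappa=\frac{1-z}{1+z},\qquad \bar c_0=\bar c_n=\frac1{1+z},\qquad \bar c_g=\kappa\quad(0<g<n).
\]
The matrix $Z=(z^{|g-m|})_{m,g\in[0:n]}$ is invertible. Indeed, $(1-z^2)Z^{-1}$ is tridiagonal, with diagonal $(1,1+z^2,\dots,1+z^2,1)$ and adjacent entries $-z$. Applying this inverse to the all-ones vector gives
\begin{equation}\label{eq:geom}
\sum_{g=0}^n\bar c_g z^{|g-m|}=1,\qquad m\in[0:n].
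\end{equation}
The \emph{geometric histogram} independently replaces each count $h_i$ by $g\in[0:n]$ with probability $\bar c_gz^{|g-h_i|}$~\cite{GRS}. It is $\eps$-DP, and for $i\ne j$ its overlap is
\begin{equation}\label{eq:hist}
\omega(\mathbf i,\mathbf j)=\sum_{a,b=0}^n\bar c_a\bar c_b\,z^{n+|a-b|}=(1+n\kappa)z^n.
\end{equation}

\section{Maximal Guesswork Leakage of Private Mechanisms}
\begin{definition}[Worst-case leakage]
Let $\Lambda(n,\eps)$ be the supremum of $\mathcal L^G(X\to Y)$ over all $N$, all priors on $[1:N]^n$, and all $\eps$-DP channels on $[1:N]^n$.
\end{definition}

\begin{theorem}[Worst-case maximal guesswork leakage]\label{thm:main}
For all $n$ and $\eps>0$, $\Lambda(n,\eps)\le\log\frac{1+e^{n\eps/2}}{2}$, with equality when $n=1$. For fixed $\eps>0$,
\begin{equation}\label{eq:main}
\Lambda(n,\eps)=\frac{n\eps}{2}-\log\log n+\log\frac\pi4+o(1).
\end{equation}
The expansion is unchanged if the records are required to be independent and uniform on an alphabet of size $\lceil e^{n\eps/2}\rceil$.
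\end{theorem}

\begin{remark}
The bound in~\cite[Remark~2]{KMP}, for a prior of full support, is $\mathcal L^G(X\to Y)\le-\log\sum_y\min_xW(y|x)$. Over $\eps$-DP channels its right-hand side has supremum $n\eps$. To approach this value, pass each record through the channel on $[1:N]$ that gives relative weight $e^{-\eps}$ to the true value and $1$ to every other value, and let $N\to\infty$. That bound therefore cannot yield even the first term of \eqref{eq:main}. The case $n=1$ is local differential privacy, whose extremal channels are studied in~\cite{KOV}.
\end{remark}

\begin{remark}
The alphabet must grow for \eqref{eq:main} to hold. If $x,x'$ are at Hamming distance $d$, comparison with a midpoint gives $\omega(x,x')\ge z^{d+1}$. With $\mathbf J$ the all-ones matrix, the matrix $(z^{d})$ is the $n$-th tensor power of $\frac{1+(N-1)z}{N}\mathbf J+(1-z)(I-\mathbf J/N)$. Both summands are positive semidefinite, so $\Omega(Q)\ge z\big(\frac{1+(N-1)z}{N}\big)^n$. For fixed $N$, the asymptotic leakage per record is thus strictly less than $\eps/2$. We do not determine its value.
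\end{remark}

Appendix~\ref{app:main} derives Theorem~\ref{thm:main} from Lemma~\ref{lem:reduce} and the next two theorems.

\begin{theorem}[Lower bound on the overlap]\label{thm:converse}
Fix $\eps>0$. For every $\eps$-DP channel on $[1:N]^n$ and every input distribution $Q$,
\[
\Omega(Q)\ge\frac{2z^n}{1+z^n}\qquad\text{and}\qquad \Omega(Q)\ge\Big(\frac4\pi-o(1)\Big)z^n\log n.
\]
\end{theorem}
\begin{proof}[Proof sketch of Theorem~\ref{thm:converse}]
We write $\Omega(Q)=\sum_y\|\phi_y\|_2^2$, where $\phi_y$ is a rescaled tail function of the likelihood $W(y|\cdot)$. Draw two databases from $Q$, and form a hybrid from $k$ records of one and $n-k$ records of the other. The output probabilities of the hybrid sum to one. This forces the functions $\phi_y$ to have total autocorrelation at least $z^n$ at shift $n-2k$. We add these constraints with weights $1/k$ and bound the resulting Hilbert-type form by $\frac\pi4+o(1)$ times the squared norm. Appendix~\ref{app:converse} contains the full argument.
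\end{proof}

\begin{theorem}[An asymptotically extremal mechanism]\label{thm:mechanism}
Fix $\eps>0$. For all sufficiently large $n$ and every $N\ge4$, there is an $\eps$-DP channel on $[1:N]^n$ such that, for all $i\neq j$,
\[
\omega(\mathbf i,\mathbf j)\le\Big(\frac4\pi+o(1)\Big)z^n\log n,\qquad
\sum_y\sqrt{W(y|\mathbf i)W(y|\mathbf j)}=O(n)\,z^n.
\]
\end{theorem}
\begin{proof}[Proof sketch of Theorem~\ref{thm:mechanism}]
The main outputs attach a label $s\in[0:n]$ to every symbol, with base probability proportional to $a_sz^s$. The geometric histogram corresponds to a nearly constant profile $a_s$, for which $\sum_sa_s^2$ is of order $n$. We take $a_s=(1+\min\{s,n-s\})^{-1/2}$. The relevant autocorrelations of this profile are at least $\frac\pi2-o(1)$, while $\sum_sa_s^2\sim2\log n$.

A maximum over pairs of symbols defines private output weights on every database, but these weights do not sum to one. Dividing by their sum, as in general extension theorems~\cite{BCSZ}, can double $\eps$. We instead add outputs that supply exactly the missing probability and contribute only $o(z^n\log n)$ to the overlap. Appendix~\ref{app:mechanism} contains the construction.
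\end{proof}

\begin{corollary}[Guesswork and private ranking]\label{cor:rank}
Fix $\eps>0$ and let $N\ge e^{n\eps/2}$. Consider $\eps$-DP rules that map $n$ votes in $[1:N]$ to a ranking of all $N$ candidates. If all votes go to one uniformly chosen candidate, the least possible expected position of that candidate is
\[
\Big(\frac2\pi+o(1)\Big)Ne^{-n\eps/2}\log n.
\]
The best ranking computed from the geometric histogram has expected position $(\frac\kappa2+o(1))Ne^{-n\eps/2}\,n$.
\end{corollary}
\begin{proof}
Let $Q$ be uniform on the unanimous databases. By \eqref{eq:pairs}, the best ranking computed from the output of a channel gives expected position $\frac12+\frac N2\Omega(Q)$. Such post-processing preserves privacy. The diagonal terms contribute $1/N\le z^n$ to $\Omega(Q)$. Now apply Theorems~\ref{thm:converse} and~\ref{thm:mechanism}, and \eqref{eq:hist}.
\end{proof}

\section{Oblivious Maximal $\rho$-Guesswork Leakage of Private Mechanisms}
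Define $\Lambda^{\mathrm{oblv}}_\rho(n,\eps)$ in the same way as $\Lambda(n,\eps)$, with $\mathcal L^{\mathrm{oblv}}_\rho$ in place of $\mathcal L^G$.

\begin{theorem}[Worst-case oblivious leakage]\label{thm:oblivious}
For fixed $\eps,\rho>0$,
\begin{equation}\label{eq:rho}
\frac{\rho\,n\eps}{1+\rho}-(1+\rho)\log n-O(1)\le\Lambda^{\mathrm{oblv}}_\rho(n,\eps)\le\frac{\rho\,n\eps}{1+\rho}.
\end{equation}
For $\rho=1$,
\begin{equation}\label{eq:one}
\Lambda^{\mathrm{oblv}}_1(n,\eps)=\frac{n\eps}2-\log n+O(1).
\end{equation}
\end{theorem}

\begin{remark}
The pointwise leakages depend neither on $\rho$ nor on whether the guesser has memory~\cite[Theorems~2 and~5]{KMP}. Both matter after averaging. The leading coefficient in \eqref{eq:rho} ranges over $(0,1)$, and $\Lambda-\Lambda_1^{\mathrm{oblv}}=\log n-\log\log n+O(1)$. We leave the second-order term for $\rho\ne1$ undetermined.
\end{remark}

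\begin{proof}[Proof sketch of Theorem~\ref{thm:oblivious}]
Group privacy gives the upper bound in \eqref{eq:rho}, and a histogram with asymmetric noise gives the lower bound. For \eqref{eq:one}, the relevant norm of $\phi_y$ is the $L^1$ norm, so we add the hybrid constraints with equal weights. The mechanism of Theorem~\ref{thm:mechanism} meets the resulting bound up to a constant factor. See Appendix~\ref{app:oblivious}.
\end{proof}

\appendices

\section{Proofs of Lemma~\ref{lem:reduce} and Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
Let $\Omega^*=\min_Q\Omega(Q)\le1$. Fix $U$, number its values so that $P_U(1)\ge P_U(2)\ge\cdots$, and let $G_y$ be optimal guessing functions given $Y=y$. Let $c(u)=\min_x\sum_yW(y|x)G_y(u)$, attained at $x_u$. By the Markov chain, $\E[G_Y(U)]\ge\sum_uP_U(u)c(u)$.

Let $Q_k$ be the empirical distribution of $x_1,\dots,x_k$. By \eqref{eq:pairs},
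\[
\sum_{u\le k}c(u)\ge\sum_y\gamma\big((W(y|x_u))_{u\le k}\big)=\frac k2+\frac{k^2}2\Omega(Q_k)\ge\Omega^*\sum_{u\le k}u.
\]
Multiply by $P_U(k)-P_U(k+1)\ge0$, taking $P_U$ to be zero beyond the last value, and sum over $k$. This gives $\E[G_Y(U)]\ge\Omega^*\gamma(P_U)$.

For oblivious guessing, concavity gives $P_{UY}(u,y)^\alpha\ge P_U(u)^\alpha\sum_xP_{X|U}(x|u)W(y|x)^\alpha$. The cost given $Y$ is therefore at least $\Psi_\alpha(Q)$ times the cost without $Y$, where $Q(x)$ is proportional to $\sum_uP_U(u)^\alpha P_{X|U}(x|u)$.

The lower bounds use the shattering construction of~\cite{IWK}. Let $Q$ be uniform on $A\subseteq\mathcal X$, put $p=1/|\mathcal X|$, and let $V$ be independent and uniform on $[1:M]$. Set $U=(X,V)$ if $X\in A$, and $U=\perp$ otherwise. As $M\to\infty$, \eqref{eq:pairs} gives
\[
\gamma(P_U)=\tfrac12pM|A|^2+O(1),\qquad \sum_y\gamma(P_{UY}(\cdot,y))=\tfrac12pM|A|^2\Omega(Q)+O(1).
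\]
Similarly,
\[
\sum_uP_U(u)^\alpha=p^\alpha M^{1-\alpha}|A|+O(1),\qquad
\sum_uP_{UY}(u,y)^\alpha=p^\alpha M^{1-\alpha}\sum_{x\in A}W(y|x)^\alpha+O(1).
\]
The two cost ratios converge to $1/\Omega(Q)$ and $1/\Psi_\alpha(Q)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds follow from Lemma~\ref{lem:reduce} and Theorem~\ref{thm:converse}. For the lower bounds, let $P_X$ be uniform and let $Q$ be uniform on the unanimous databases. Then
\[
\mathcal L^G(X\to Y)\ge-\log\Omega(Q)\ge-\log\Big(\frac1N+\max_{i\ne j}\omega(\mathbf i,\mathbf j)\Big).
\]
Theorem~\ref{thm:mechanism} with $N=\lceil z^{-n}\rceil$ gives \eqref{eq:main}. For $n=1$, use \eqref{eq:hist}, note that $(1+\kappa)z=2z/(1+z)$, and let $N\to\infty$.
\end{proof}

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}
Let $M_y=\max_{x\in\mathcal X}W(y|x)$, and discard the outputs with $M_y=0$. Put $S_y(t)=Q\{x:W(y|x)\ge t\}$. Any two databases differ in at most $n$ records, so $S_y(t)=1$ for $t\le M_yz^{2n}$. Also,
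\[
\Omega(Q)=\sum_y\int_0^{M_y}S_y(t)^2\,dt,\qquad \sum_y\int_0^{M_y}S_y(t)\,dt=1.
\]
With $q=z^n/(1+z^n)$, we have $\int_0^{M_y}(S_y-q)^2\ge(1-q)^2M_yz^{2n}=q^2M_y$. Expanding the square and summing over $y$ gives $\Omega(Q)\ge2q$, which is the first bound.

For the second bound, define
\[
\phi_y(u)=\sqrt{\eps M_y}\;z^u\,S_y(M_yz^{2u}),\qquad u\ge0.
\]
The function $z^{-u}\phi_y(u)$ is non-decreasing, and it is constant for $u\ge n$. The substitution $t=M_yz^{2u}$, for which $|dt|=\eps t\,du$, gives
\begin{equation}\label{eq:norms}
\Omega(Q)=\sum_y\|\phi_y\|_2^2,\qquad
\Psi_{1/2}(Q)=\sum_y\Big(\int_0^{M_y}\frac{S_y(t)}{2\sqrt t}\,dt\Big)^2=\frac\eps4\sum_y\|\phi_y\|_1^2.
\end{equation}

\begin{lemma}\label{lem:hybrid}
For every $k\in[0:n]$,
\[
\sum_y\int_0^\infty\phi_y(u+k)\,\phi_y(u+n-k)\,du\ge z^n.
\]
\end{lemma}
\begin{proof}
Given $x,x'$, let $x''$ have its first $k$ records from $x'$ and the others from $x$. Privacy gives
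\[
W(y|x'')\le\min\{M_y,\;z^{-2k}W(y|x),\;z^{-2(n-k)}W(y|x')\}.
\]
Sum over $y$ and average over independent $x,x'\sim Q$ to obtain
\[
1\le\sum_y\int_0^{M_y}S_y(tz^{2k})\,S_y(tz^{2(n-k)})\,dt.
\]
Now substitute $t=M_yz^{2u}$.
\end{proof}

Let $k_0=\lceil\log n\rceil$ and $\mathcal K=[k_0:\lfloor n/4\rfloor]$, so that $\sum_{k\in\mathcal K}1/k=(1-o(1))\log n$. By Lemma~\ref{lem:hybrid} and \eqref{eq:norms}, it suffices to show that each $\phi=\phi_y$ satisfies
\begin{equation}\label{eq:hilbert}
\sum_{k\in\mathcal K}\frac1k\int_0^\infty\phi(u+k)\phi(u+n-k)\,du\le\Big(\frac\pi4+o(1)\Big)\|\phi\|_2^2.
\end{equation}
We split each integral at $u=k$.

\emph{The range $u\ge k$.} Since $\phi(n+u)=\phi(n)z^u$ for $u\ge0$, this part equals
\[
\phi(n)\sum_{k\in\mathcal K}\frac1k\int_0^\infty\phi(2k+u)z^u\,du
\le\phi(n)\Big(\frac2\eps\sum_{k\in\mathcal K}\frac1{k^2}\Big)^{1/2}\Big(\sum_{k\in\mathcal K}\int_0^\infty\phi(2k+u)^2z^u\,du\Big)^{1/2},
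\]
by Cauchy--Schwarz. The last sum is at most $\|\phi\|_2^2/(1-z^2)$, and $\phi(n)^2=\eps\int_n^\infty\phi^2\le\eps\|\phi\|_2^2$. This part is therefore $O(k_0^{-1/2})\|\phi\|_2^2$.

\emph{The range $u\le k$.} Write $a=k+u$ and $b=k-u$, and use
\[
\phi(a)\phi(n-b)\le\frac12\sqrt{\frac a{b+2}}\,\phi(a)^2+\frac12\sqrt{\frac{b+2}a}\,\phi(n-b)^2.
\]
This part is then at most
\begin{equation}\label{eq:schur}
\frac12\int_{k_0}^{n/2}C_1(a)\phi(a)^2\,da+\frac12\int_0^{n/4}C_2(b)\phi(n-b)^2\,db,
\end{equation}
where
\[
C_1(a)=\sum_{\substack{k\in\mathcal K\\ a/2\le k\le a}}\frac1k\sqrt{\frac a{2k-a+2}},\qquad
C_2(b)=\sum_{\substack{k\in\mathcal K\\ k\ge b}}\frac1k\sqrt{\frac{b+2}{2k-b}}.
\]
The function $f_c(t)=\sqrt{c/t}/(c+t)$ is decreasing and has antiderivative $2\arctan\sqrt{t/c}$. Moreover, $\frac1k\le(1+\frac1{k_0})\frac2{a+b+2}$ when $a+b=2k$.

Apart from the factor $1+1/k_0$, a term of $C_1(a)$ is at most $2f_a(b+2)\le\int_b^{b+2}f_a$. The values $b=2k-a$ are spaced by $2$ in $[0,a]$, so these integrals sum to at most $\int_0^{a+2}f_a$.

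Apart from the same factor, a term of $C_2(b)$ is at most $2f_{b+2}(a)\le\int_{a-2}^af_{b+2}$. The values $a=2k-b$ are spaced by $2$ and are at least $a_0=\max\{b,k_0\}$, so these integrals sum to at most $\int_{a_0-2}^\infty f_{b+2}=2\arctan\sqrt{(b+2)/(a_0-2)}$. Consequently,
\[
C_1(a),\,C_2(b)\le2\Big(1+\frac1{k_0}\Big)\arctan\sqrt{\frac{k_0+2}{k_0-2}}=\frac\pi2+o(1).
\]
The two integrals in \eqref{eq:schur} involve $\phi$ on disjoint intervals. This proves \eqref{eq:hilbert} and the theorem.\hfill$\square$

\section{Proof of Theorem~\ref{thm:mechanism}}\label{app:mechanism}
Call a non-negative function $f$ on $[1:N]^n$ \emph{private} if $f(x)\le z^{-2}f(x')$ for all neighbors. Sums, maxima, minima and non-negative multiples of private functions are private. We construct three families $K_1,K_2,K_3$ of private functions, indexed by disjoint finite output sets, whose total at every database is one. Together they form the channel.

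\subsection{Notation and weights}
Sort the counts of $x$ as $h_{(1)}\ge h_{(2)}\ge\cdots$, and define the margin, the tail and the size of the tail by
\[
m=h_{(1)}-h_{(2)},\qquad \tau=(h_{(3)},\dots,h_{(N)}),\qquad r=n-h_{(1)}-h_{(2)}.
\]
The tail determines $r$, and the pair $(m,\tau)$ determines the sorted counts.

Sorting does not increase $\ell_1$ distance. The sorted counts of two neighbors are therefore equal, or differ by the transfer of one unit. So either $\tau=\tau'$ and $|m-m'|\le2$, or $|m-m'|\le1$ and $|r-r'|\le1$. Call $c(\tau)\ge0$ \emph{slow} if $c(\tau)\le z^{-1}c(\tau')$ whenever $|r-r'|\le1$. The two cases show that
\begin{equation}\label{eq:slow}
\text{if $c$ is slow, then $x\mapsto c(\tau)z^{|g-m|}$ is private for each fixed $g$.}
\end{equation}

Choose integers $D=D(n)\to\infty$ with $D^2z^{-D}=o(\log n)$, and put
\[
\xi=\sup_{d>D}d^{12}z^{\sqrt d/2}=o(1).
\]
For $g\in[0:n]$ and $r\ge0$, let $d_g=\min\{g,n-g\}$ and $\eta=(d_g-D)_+^4\,z^{r/2}$, and define
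\[
w(g,r)=\Big(\frac\eta{1+\eta}\Big)^2,\qquad v(g,r)=1-w(g,r)=\frac{1+2\eta}{(1+\eta)^2}.
\]
Then $w(g,r)\le\min\{1,d_g^8z^r\}$, and $w(g,r)=0$ when $d_g\le D$. The derivatives of $\log w$ and $\log v$ with respect to $\log\eta$ lie in $[0,2]$ and $[-1,0]$. Thus a unit change in $r$ changes $w$ by a factor of at most $z^{-1}$, and $v$ by a factor of at most $z^{-1/2}$. From $\frac1{1+\eta}\le v\le\frac2{1+\eta}$ and $(t+1)^4\le8t^4+8$, we also get
\begin{equation}\label{eq:v}
\frac1{v(g,r)}\le1+d_g^4z^{r/2},\qquad v(g\pm1,r)\le18\,v(g,r),\qquad \sum_{g=0}^n\sqrt{v(g,0)}=O(D).
\end{equation}

\subsection{The main outputs}
Let $a_s=(1+d_s)^{-1/2}$ for $s\in[0:n]$. Call $(s,t)\in[0:n]^2$ \emph{admissible} if $g=s-t$ satisfies
\[
g\ge0,\qquad d_g>D,\qquad s+t\le n-4\sqrt{d_g}.
\]
For $d_g>D$, let $A_g$ be the sum of $a_sa_t$ over admissible pairs with $s-t=g$. With $M=n-g\ge d_g>D$,
\[
A_g\ge\sum_{0\le t\le M/2-2\sqrt M}\frac1{\sqrt{(t+1)(M-t+1)}}.
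\]
As $M\to\infty$, this sum tends to $\int_0^{1/2}du/\sqrt{u(1-u)}=\pi/2$. Hence
\begin{equation}\label{eq:sigma}
\sigma:=\min_{g:\,d_g>D}A_g\ge\frac\pi2-o(1).
\end{equation}
For admissible $(s,t)$, with $g=s-t$, and counts $p,q\ge0$ with $p+q\le n$, define
\begin{equation}\label{eq:B}
B_{s,t}(p,q)=\frac\sigma{A_g}\min\Big\{w(g,n-p-q)\,z^{|p-q-g|-n-s-t},\;\;z^{2\sqrt{d_g}-2p-2q}\Big\}.
\end{equation}
Set $B_{s,t}=0$ for all other pairs. We call the second entry of the minimum the \emph{cap}.

Let $L=(L_1,\dots,L_N)$ have i.i.d.\ coordinates with $\Pr[L_i=s]=\mu a_sz^s$ for $s\in[0:n]$. The normalizing constant satisfies $1-z\le\mu\le1$. Put $\lambda=\kappa/(\sigma\mu^2)=O(1)$ and define
\[
K_1(\ell|x)=\lambda z^n\Pr[L=\ell]\,\max_{i\ne j}B_{\ell_i,\ell_j}(h_i,h_j),\qquad \ell\in[0:n]^N.
\]

\emph{Privacy.} Between neighbors, $(p,q)=(h_i,h_j)$ changes by $(0,0)$, $\pm(1,-1)$, $(\pm1,0)$ or $(0,\pm1)$. In the second case, $w$ is unchanged and $|p-q-g|$ changes by at most $2$. In the last two cases, $w$ changes by a factor of at most $z^{-1}$ and $|p-q-g|$ changes by at most $1$. The cap always changes by a factor of at most $z^{-2}$. So $K_1(\ell|\cdot)$ is private.

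\emph{Overlap.} The first entry of \eqref{eq:B} gives $B_{s,t}(n,0)\le z^{-2s}$ and $B_{s,t}(0,n)\le z^{-2t}$. The cap gives $B_{s,t}(0,0)\le1$. Hence $K_1(\ell|\mathbf i)\le\lambda z^n\Pr[L=\ell]\,z^{-2\ell_i}$. For $i\ne j$, it follows that
\begin{align}
\sum_\ell\min\{K_1(\ell|\mathbf i),K_1(\ell|\mathbf j)\}&\le\frac{\kappa z^n}\sigma\sum_{s,t}a_sa_tz^{|s-t|}\le\frac{z^n}\sigma\sum_sa_s^2\le\Big(\frac4\pi+o(1)\Big)z^n\log n,\label{eq:K1min}\\
\sum_\ell\sqrt{K_1(\ell|\mathbf i)K_1(\ell|\mathbf j)}&\le\frac{\kappa z^n}\sigma\Big(\sum_sa_s\Big)^2=O(n)\,z^n.\label{eq:K1root}
\end{align}
In \eqref{eq:K1min} we used $2a_sa_t\le a_s^2+a_t^2$, $\sum_{k\in\mathbb Z}z^{|k|}=1/\kappa$, $\sum_sa_s^2\sim2\log n$ and \eqref{eq:sigma}.

The total $F(x)=\sum_\ell K_1(\ell|x)$ depends only on the sorted counts. The following estimate is the key step.

\begin{claim}\label{claim}
Uniformly in $x$ and $N$,
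\[
F(x)=\sum_{g=0}^n\bar c_g\,w(g,r)\,z^{|g-m|}+\Delta(x),\qquad |\Delta(x)|=o(1)\,v(m,r).
\]
\end{claim}
\begin{proof}
Rename the symbols so that $h_1\ge h_2\ge\cdots$. We have
\[
F(x)=\lambda z^n\,\E\max_{i\ne j}B_{L_i,L_j}(h_i,h_j).
\]
If we keep only the pair $(i,j)=(1,2)$ and remove its cap, this expression becomes
\[
\lambda z^n\sum_{(s,t)\text{ admissible}}\mu^2a_sa_tz^{s+t}\,\frac\sigma{A_g}\,w(g,r)\,z^{|m-g|-n-s-t}=\sum_g\kappa\,w(g,r)\,z^{|g-m|}.
\]
This is the stated main term, since $w(0,r)=w(n,r)=0$. So $|\Delta(x)|$ is at most the sum of four errors: the loss caused by that cap, and the contributions of three groups of other pairs. By \eqref{eq:v}, it suffices to show that each error is $o(1)$ after multiplication by $1+d_m^4z^{r/2}$.

\emph{(a) The cap of the pair $(1,2)$.} By admissibility, the first entry in \eqref{eq:B} is at most $z^{4\sqrt{d_g}-2n}$. The cap equals $z^{2\sqrt{d_g}+2r-2n}$. It can therefore be active only if $r>\sqrt{d_g}$, in which case $w(g,r)\le d_g^8z^{\sqrt{d_g}}$. The loss is at most
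\[
\sum_{g:\,d_g>D}d_g^8\,z^{\sqrt{d_g}}\,z^{|g-m|}.
\]
In this sum $1+d_m^4\le2d_g^4(1+|g-m|)^4$, so the multiplied error is $O(\xi)$.

\emph{(b) The pair $(2,1)$.} Here $|p-q-g|=m+g$. The calculation of the main term bounds this contribution by $\sum_{g>D}\kappa z^{m+g}\le z^{m+D}$. Since $d_m\le m$, the multiplied error is $O(z^D)$.

\emph{(c) Pairs with exactly one index in $\{1,2\}$.} Use $w(g,n-p-q)\le d_g^8z^{n-p-q}$ and $|p-q-g|\ge\pm(p-q-g)$. The first entry in \eqref{eq:B} is then at most
\[
d_g^8\min\{z^{-2q-2s},\,z^{-2p-2t}\}.
\]
A minimum is at most any weighted geometric mean. Take the mean of $d_g^8z^{-2q-2s}$ and the cap, with weights $(\frac34,\frac14)$ if $s\le p$ and $(\frac14,\frac34)$ otherwise. This gives the first inequality below, and the second follows in the same way from $d_g^8z^{-2p-2t}$:
\[
B_{s,t}(p,q)\le\xi\,z^{-p-2q}\,z^{-s+|s-p|/2},\qquad
B_{s,t}(p,q)\le\xi\,z^{-q-2p}\,z^{-t+|t-q|/2}.
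\]
For $i\in\{1,2\}$, the terms of the pairs $(i,j)$ and $(j,i)$, for all $j\ge3$ at once, are thus at most
\[
\xi\,z^{-h_1-2h_3}\,z^{-L_i+|L_i-h_i|/2}.
\]
Now $\E\,z^{-L_i+|L_i-h_i|/2}\le\sum_sz^{|s-h_i|/2}=O(1)$, and $n-h_1-2h_3\ge h_2-h_3$. So these pairs contribute $O(\xi)\,z^{h_2-h_3}$.

\emph{(d) Pairs with both indices at least $3$.} The cap bounds all these terms by $\xi z^{-2h_3-2h_4}$. Since $n-2h_3-2h_4\ge(h_1-h_4)+(h_2-h_3)$, they also contribute $O(\xi)\,z^{h_2-h_3}$.

To finish (c) and (d), note that $h_3\le r$, so $d_m\le n-m=2h_2+r\le2(h_2-h_3)+3r$. Hence $z^{h_2-h_3}(1+d_m^4z^{r/2})=O(1)$, and both multiplied errors are $O(\xi)$.
\end{proof}

\subsection{Supplying the missing probability}
Fix a tail $\tau$. Define a vector $e_\tau$ indexed by $[0:n]$ by setting $e_\tau(m)=\Delta(x)$ if some database $x$ has margin $m$ and tail $\tau$, and $e_\tau(m)=0$ otherwise. Put
\[
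c_g(\tau)=\bar c_g\,v(g,r)-(Z^{-1}e_\tau)_g.
\]
By \eqref{eq:geom} and the definition of $\Delta$, every database satisfies the exact identity
\begin{equation}\label{eq:deficit}
1-F(x)=\sum_{g=0}^nc_g(\tau)\,z^{|g-m|}.
\end{equation}
The matrix $Z^{-1}$ is tridiagonal with bounded entries, and $\bar c_g\ge\kappa$. Claim~\ref{claim} and \eqref{eq:v} therefore give, uniformly in $g$ and $\tau$,
\begin{equation}\label{eq:c}
c_g(\tau)=(1+o(1))\,\bar c_g\,v(g,r).
\end{equation}
A unit change in $r$ changes $v$ by a factor of at most $z^{-1/2}$. So for large $n$, every $c_g$ is slow and takes values in $(0,1)$.

Using one output for each term of \eqref{eq:deficit} would preserve privacy, but the terms with large $g$ would add too much overlap. We realize those terms with a second set of labels.

Let $\zeta=2z^{D+1}/(1-z)$. Let $J=(J_1,\dots,J_N)$ have i.i.d.\ coordinates with $\Pr[J_i=g]=2z^g/\zeta$ for $D<g\le n$. These probabilities sum to at most one, and we assign the remainder to $J_i=0$. Set $\theta_0=0$, and $\theta_g(\tau)=c_g(\tau)/2$ for $g>D$. Let $i^*$ be the smallest symbol having the largest count in $x$. For each possible value $\nu$ of $J$, define
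\begin{equation}\label{eq:K2}
K_2(\nu|x)=\zeta\Pr[J=\nu]\Big[(1-\theta_g(\tau))\,z^m+\theta_g(\tau)\,z^{|g-m|-g}\Big],\qquad\text{where } g=\nu_{i^*}.
\end{equation}
Summing over $\nu$ gives
\[
\sum_\nu K_2(\nu|x)=\zeta\big(1-\E\,\theta_{J_1}(\tau)\big)z^m+\sum_{g>D}c_g(\tau)\,z^{|g-m|}.
\]
Finally, put $c_0'=c_0-\zeta(1-\E\,\theta_{J_1})$ and $c'_g=c_g$ for $1\le g\le D$, and define
\[
K_3(g|x)=c_g'(\tau)\,z^{|g-m|},\qquad g\in[0:D].
\]
By \eqref{eq:deficit}, the three families have total exactly one at every database.

\emph{Privacy of $K_3$.} We have $v(g,r)=1$ for $g\le D$, and $\zeta=o(1)$. Thus $c'_g=(1+o(1))\bar c_g$ is positive and slow for large $n$, and \eqref{eq:slow} applies.

\emph{Privacy of $K_2$.} Each $\theta_g$ is slow and at most $\frac12$. The function $1-\theta_g$ is also slow, because $\frac{1-\theta}{1-\theta'}\le\frac{\theta'}\theta$ for $0<\theta\le\theta'\le\frac12$. If two neighbors have the same $i^*$, they use the same $g$ in \eqref{eq:K2}, and \eqref{eq:slow} applies to both terms.

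Suppose instead that their selected symbols are $i\ne j$. Then
\[
m+m'\le(h_i-h_j)+(h'_j-h'_i)\le2.
\]
The bracket in \eqref{eq:K2} always lies in $[z^m,z^{-m}]$. The ratio of its two values is therefore at most $z^{-m-m'}\le z^{-2}$. This completes the proof that $K_1,K_2,K_3$ form an $\eps$-DP channel.

\emph{Overlap.} At a unanimous database, $m=n$ and the tail is zero. The bracket in \eqref{eq:K2} is then at most $z^n(1+\theta_gz^{-2g})$. For $i\ne j$, independence of $J_i$ and $J_j$, together with \eqref{eq:v} and \eqref{eq:c}, gives
\[
\sum_\nu\sqrt{K_2(\nu|\mathbf i)K_2(\nu|\mathbf j)}\le\zeta z^n\Big(1+\frac2\zeta\sum_{g>D}\sqrt{\theta_g}\Big)^2=O(D^2z^{n-D})=o(z^n\log n).
\]
The total of $K_3$ at a unanimous database is at most $\sum_{g\le D}z^{n-g}=O(z^{n-D})$. A minimum is at most the geometric mean, so $K_2$ and $K_3$ contribute $o(z^n\log n)$ to both sums in the theorem. Adding \eqref{eq:K1min} and \eqref{eq:K1root}, respectively, completes the proof.\hfill$\square$

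\section{Proof of Theorem~\ref{thm:oblivious}}\label{app:oblivious}
By Lemma~\ref{lem:reduce}, it is enough to estimate $\Psi_\alpha$. Note that $\alpha\rho=1-\alpha=\rho/(1+\rho)$.

\emph{Upper bound in \eqref{eq:rho}.} With $M_y$ as in Appendix~\ref{app:converse}, we have $e^{-n\eps}M_y\le W(y|x)\le M_y$. For any $Q$,
\[
\big(\E_QW(y|X)^\alpha\big)^{1+\rho}\ge(e^{-n\eps}M_y)^{1-\alpha}\,\E_QW(y|X)^\alpha\ge e^{-(1-\alpha)n\eps}\,\E_QW(y|X).
\]
Summing over $y$ gives $\Psi_\alpha(Q)\ge e^{-(1-\alpha)n\eps}$.

\emph{Lower bound in \eqref{eq:rho}.} Add independent integer noise to each count. Its probability at $k$ is proportional to $e^{-\alpha\eps k}$ for $k\ge0$, and to $e^{-(1-\alpha)\eps|k|}$ for $k<0$. Then clip each result to $[0:n]$. Raising a count multiplies any output probability by at most $e^{\alpha\eps}$, and lowering a count multiplies it by at most $e^{(1-\alpha)\eps}$. The channel is therefore $\eps$-DP.

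Let $P_0$ and $P_n$ be the laws of a clipped count whose true value is $0$ and $n$. Then $P_0(a)=O(e^{-\alpha\eps a})$ and $P_n(a)=O(e^{-(1-\alpha)\eps(n-a)})$. Let $Q$ be uniform on the unanimous databases, and let $Y_1,\dots,Y_N$ be i.i.d.\ with law $P_0$. By the law of large numbers and bounded convergence, as $N\to\infty$,
\[
\Psi_\alpha(Q)=\E\Big[\Big(\frac1N\sum_{i=1}^N\frac{P_n(Y_i)^\alpha}{P_0(Y_i)^\alpha}\Big)^{1/\alpha}\Big]
\longrightarrow\Big(\sum_{a=0}^nP_0(a)^{1-\alpha}P_n(a)^\alpha\Big)^{1/\alpha}=O(n^{1+\rho})\,e^{-(1-\alpha)n\eps}.
\]

\emph{Upper bound in \eqref{eq:one}.} Take any $\eps$-DP channel and any $Q$. Since $z^{-u}\phi_y(u)$ is non-decreasing,
\[
\int_u^{u+2}\phi_y\ge\phi_y(u)\int_0^2z^t\,dt=\frac{2(1-e^{-\eps})}{\eps}\,\phi_y(u).
\]
So the sum of $\phi_y$ over non-negative points spaced by $2$ is at most $\frac{\eps}{2(1-e^{-\eps})}\|\phi_y\|_1$. Sum Lemma~\ref{lem:hybrid} over $k\in[0:n]$, substitute $a=u+k$, and use \eqref{eq:norms}:
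\[
(n+1)z^n\le\sum_y\int_0^\infty\phi_y(a)\sum_{0\le k\le\min\{a,n\}}\phi_y(a+n-2k)\,da\le\frac{2}{1-e^{-\eps}}\,\Psi_{1/2}(Q).
\]
Hence, for every $n$,
\[
\Lambda_1^{\mathrm{oblv}}(n,\eps)\le\frac{n\eps}2-\log\frac{(n+1)(1-e^{-\eps})}2.
\]

\emph{Lower bound in \eqref{eq:one}.} Use the channel of Theorem~\ref{thm:mechanism} with $N=\lceil z^{-n}\rceil$, and let $Q$ be uniform on the unanimous databases. Then
\[
\Psi_{1/2}(Q)=\frac1{N^2}\sum_{i,j}\sum_y\sqrt{W(y|\mathbf i)W(y|\mathbf j)}\le\frac1N+O(n)\,z^n=O(n)\,z^n.
\]
Lemma~\ref{lem:reduce} now gives $\Lambda_1^{\mathrm{oblv}}(n,\eps)\ge\frac{n\eps}2-\log n-O(1)$.\hfill$\square$

\end{document}
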